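# A Short Proof of the Core Kernel Theorem for Multiple Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A core kernel is a family of small matrices on which a multiple kernel clustering (MKC) algorithm learns almost the same kernel weights as on the full kernel matrices. Liang et al. (2025) construct such matrices by singular value decomposition. Their main theorem states that $O(\log(n/\delta)/\varepsilon^2)$ anchors give weight error $O(\varepsilon)$ for the algorithms SMKKM and SMKKM-KWR. We give a short proof of this theorem by elementary linear algebra. Its key step is to restrict the leading eigenvectors of the full kernel matrix to the anchors. The proof also removes the factor $\log n$, needs only one eigenvalue gap, and bounds the error of the optimal weights independently of the number of iterations. Finally, we show that the companion theorem for a third algorithm, MKKM-MR, is false as stated, and that it becomes true after a diagonal shift of the core kernel.

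## 1. Introduction

Multiple kernel clustering (Huang et al., 2012; Liu et al., 2016; Liu, 2022) learns a weighted combination of base kernels and clusters the data with its leading eigenvectors. Every update of the weights requires the eigenvectors of an $n\times n$ matrix, which is expensive when the sample size $n$ is large.

Liang et al. (2025), cited below as [COKE], learn the weights on $s\times s$ matrices built from $s$ random anchors. Their construction is called SVD-CK. Their main result, [COKE, Theorem 4.4], says that it preserves the weights of SMKKM (Liu, 2022) and SMKKM-KWR (Li et al., 2023).

The difficulty is to compare eigenvectors of matrices of different sizes. The original proof, which is the only one we know of, extends the core kernel to a kernel function and passes to integral operators on a space of continuous functions. It then uses spectral perturbation theory in Banach spaces, a matrix Bernstein inequality, a Hilbert-space concentration inequality, operator monotonicity of the square root, and the Davis–Kahan theorem.

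We prove the theorem without these tools. Randomness enters once, through Azuma's scalar inequality, which shows that a single error matrix $\mathbf E$ is small. One quadratic form then shows that SVD-CK is within $\|\mathbf E\|$ of the kernel matrix of the anchors. To compare eigenvectors, we simply delete the coordinates that are not anchors. Three exact identities express the resulting errors in terms of $\mathbf E$, and the only perturbation theorem needed is Weyl's inequality.

The same lemmas settle the case of MKKM-MR (Liu et al., 2016). This algorithm also uses the traces of the base kernels, which SVD-CK need not preserve. We give a counterexample to [COKE, Theorem 4.5] and prove a corrected version.

## 2. Related Work

We first fix the conventions used throughout.

**Notation and assumptions.** The symbols $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ denote the spectral (or Euclidean), Frobenius and nuclear norms. The eigenvalues $\lambda_j(\cdot)$ of a positive semidefinite (PSD) matrix are listed in decreasing order and padded with zeros. The probability simplex in $\mathbb R^m$ is $\Delta$, and $\mathbf e_i$ is a standard basis vector. There are $k$ clusters, $n>k$ points $x_1,\dots,x_n$, and $m\ge2$ PSD kernels with $K_p(x,x)\le b$. We take $\varepsilon,\delta\in(0,1)$.

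We write $u\precsim v$ for $u\le Cv$, and $O(\rho)$ for a scalar, vector or matrix of norm at most $C\rho$. Unless stated otherwise, $C$ depends only on $m,k,b$ and the gap $\kappa$ of Assumption 3.2. These are also treated as constants in [COKE].

### 2.1. Multiple Kernel Clustering

Let $\mathbf A_p=\frac1n[K_p(x_i,x_j)]_{i,j}$ and $\mathbf A_\gamma=\sum_p\gamma_p^2\mathbf A_p$. SMKKM and SMKKM-KWR minimize

$$
f(\gamma)=\max_{\mathbf H^\top\mathbf H=\mathbf I_k}\operatorname{tr}(\mathbf H^\top\mathbf A_\gamma\mathbf H)+\lambda\|\gamma\|^2,\qquad \gamma\in\Delta, \tag{1}
$$

with $\lambda=0$ and $\lambda>0$, respectively. The penalty is usually written $\lambda\|\gamma-\mathbf 1/m\|^2$, which differs from ours by a constant on $\Delta$. MKKM-MR minimizes

$$
\operatorname{tr}\big(\mathbf A_\gamma(\mathbf I-\mathbf H\mathbf H^\top)\big)+\lambda\gamma^\top\mathbf M\gamma,\qquad M_{pq}=\operatorname{tr}(\mathbf A_p\mathbf A_q),
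$$

jointly over $\gamma\in\Delta$ and $\mathbf H^\top\mathbf H=\mathbf I_k$.

Let $\mathbf H_\gamma$ consist of $k$ orthonormal leading eigenvectors of $\mathbf A_\gamma$. The weight updates of all three algorithms, recalled in Appendix A, depend on $\mathbf H_\gamma$ only through the *alignments*

$$
g_p(\gamma)=\operatorname{tr}(\mathbf H_\gamma^\top\mathbf A_p\mathbf H_\gamma).
$$

Liang et al. (2023) bound the change in the SMKKM weights under uniform subsampling, and Liang et al. (2024) study an approximation based on the SVD. From [COKE] we keep the plan of comparing alignments and the recurrence over iterations. Our contribution is a direct proof of the comparison.

### 2.2. Sampling Approximation of Kernel Matrices

Comparing Gram matrices of different sizes through their covariance matrices is a standard technique (Frieze et al., 2004; Rosasco et al., 2010; Bhattacharjee et al., 2021, Appendix A). Our Lemma 4.1 and the eigenvalue estimate (5) are instances of it.

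Transferring eigenvectors between a matrix and a sampled submatrix is the idea of the Nyström method (Williams & Seeger, 2001). It also underlies the operator approach of von Luxburg et al. (2008), on which [COKE] relies. Swartworth and Woodruff (2024) show that leading eigenvectors stay nearly orthonormal after sampling. Bhattacharjee et al. (2026) and Menand and Waingarten (2026) lift eigenvectors of the submatrix to the full matrix. These works treat a single matrix, whereas an alignment tests the eigenvectors of one matrix against another.

We borrow two further classical devices. Testing a difference of squares on eigenvectors of the difference goes back to Powers and Størmer (1970). Deriving stability of minimizers from quadratic growth is standard in optimization (Bonnans & Shapiro, 2000). We prove the forms that we need.

## 3. Core Kernel and Its Construction

This section recalls the setting of [COKE].

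### 3.1. Definition of Core Kernel

**Definition 3.1** ([COKE]). Suppose that an MKC algorithm returns weights $\alpha$ on $\{\mathbf A_p\}$ and weights $\beta$ on PSD matrices $\{\widetilde{\mathbf A}_p\}\subset\mathbb R^{s\times s}$. The second family is a *$(1+\varepsilon)$-approximation core kernel set* if $\|\alpha-\beta\|_\infty\precsim\varepsilon$.

**Remark.** The returned weights may be read as the optimal weights or as the weights after $T$ iterations. The proof in [COKE] uses the second reading. It compares two runs with the same initialization and update parameters, and loses a constant factor at each iteration. Theorem 4.4 below covers both readings.

### 3.2. SVD-based Core Kernel

Draw $s>k$ anchor indices $i_1,\dots,i_s$ uniformly from $\{1,\dots,n\}$, either with or without replacement. Put $\mathbf S=\sqrt{n/s}\,[\mathbf e_{i_1},\dots,\mathbf e_{i_s}]$ and $\mathbf P_p=[K_p(x_i,x_{i_j})]_{i,j}\in\mathbb R^{n\times s}$. With the normalization of [COKE], SVD-CK is

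$$
\widetilde{\mathbf A}_p=\frac1{\sqrt{ns}}(\mathbf P_p^\top\mathbf P_p)^{1/2}=(\mathbf S^\top\mathbf A_p^2\mathbf S)^{1/2}. \tag{2}
$$

A tilde marks any quantity computed from $\{\widetilde{\mathbf A}_p\}$ in place of $\{\mathbf A_p\}$, as in $\tilde f$, $\tilde g_p$ and $\widetilde{\mathbf M}$. Ties between eigenvalues may be broken arbitrarily.

**Assumption 3.2.** There is a constant $\kappa>0$ such that $\lambda_k(\mathbf A_\gamma)-\lambda_{k+1}(\mathbf A_\gamma)\ge\kappa$ for all $\gamma\in\Delta$.

**Remark.** [COKE] assumes such a gap after each of the first $k$ eigenvalues, together with a positive lower bound on the kernel values. Our hypotheses are therefore weaker.

## 4. Proof Method and Theoretical Analysis

We now state three lemmas and deduce the main theorem.

### 4.1. Proof Idea

Let $\mathbf W_p=\mathbf S^\top\mathbf A_p\mathbf S$ be the normalized kernel matrix of the anchors. Put $\mathbf X_p=\mathbf A_p^{1/2}$ and $\mathbf Y_p=\mathbf X_p\mathbf S$, so that

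$$
\mathbf A_p=\mathbf X_p^\top\mathbf X_p,\qquad \mathbf W_p=\mathbf Y_p^\top\mathbf Y_p .
$$

Stack these factors vertically into $\mathbf X\in\mathbb R^{mn\times n}$ and $\mathbf Y=\mathbf X\mathbf S\in\mathbb R^{mn\times s}$. Since $\operatorname{tr}\mathbf A_p$ and $\operatorname{tr}\mathbf W_p$ are at most $b$, both $\|\mathbf X\|_{\rm F}^2$ and $\|\mathbf Y\|_{\rm F}^2$ are at most $mb$. All errors in the proof are controlled by

$$
\mathbf E=\mathbf Y\mathbf Y^\top-\mathbf X\mathbf X^\top ,
$$

whose blocks are $\mathbf E_{pq}=\mathbf Y_p\mathbf Y_q^\top-\mathbf X_p\mathbf X_q^\top$.

**Lemma 4.1.** *If $s\ge 9m^2b^2\log(e/\delta)/\varepsilon^2$, then $\|\mathbf E\|_{\rm F}\le\varepsilon$ with probability at least $1-\delta$.*

**Remark.** The matrix $\mathbf E$ does not involve the weights. One event therefore serves for all weights, including those that depend on the anchors. The proof is in Appendix C.1.

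### 4.2. Theoretical Analysis of SVD-based Core Kernel

The other two lemmas are deterministic.

**Lemma 4.2.** *The matrices (2) satisfy $\|\widetilde{\mathbf A}_p-\mathbf W_p\|\le\|\mathbf E\|$ for every $p$.*

**Lemma 4.3.** *Suppose that Assumption 3.2 holds and $\|\mathbf E\|\le\varepsilon$. Let $\widetilde{\mathbf A}_1,\dots,\widetilde{\mathbf A}_m$ be any PSD matrices with $\|\widetilde{\mathbf A}_p-\mathbf W_p\|\le2\varepsilon$. Then, for all $\alpha,\beta\in\Delta$ and all $p$,*

$$
|g_p(\alpha)-\tilde g_p(\beta)|\precsim\varepsilon+\|\alpha-\beta\|_\infty .
$$

**Remark.** Lemma 4.3 is the step for which [COKE] introduces integral operators. We prove it by showing that $\mathbf S^\top\mathbf H_\alpha$, the rescaled restriction of the eigenvectors to the anchors, is nearly an orthonormal basis of the leading eigenspace of $\widetilde{\mathbf A}_\beta$. Both lemmas are proved in Appendix C.2.

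**Theorem 4.4** (Core kernel theorem). *Suppose that Assumption 3.2 holds and $s\ge 9m^2b^2\log(e/\delta)/\varepsilon^2$. With probability at least $1-\delta$, SVD-CK is a $(1+\varepsilon)$-approximation core kernel set for SMKKM and SMKKM-KWR in both of the following senses.*

*(a) If $\alpha$ minimizes $f$ and $\beta$ minimizes $\tilde f$ on $\Delta$, then $\|\alpha-\beta\|_\infty\precsim\varepsilon$, uniformly in $\lambda\ge0$.*

*(b) Let $\alpha^{(t)},\beta^{(t)}\in\Delta$ be the reduced gradient iterates for $f$ and $\tilde f$, with the same initialization, pivots and step sizes $\eta_t\le\bar\eta$. Then $\|\alpha^{(T)}-\beta^{(T)}\|_\infty\precsim\varepsilon$ for every $T$, with a constant that also depends on $T,\lambda,\bar\eta$.*

**Remark.** Since $\log(e/\delta)\le3\log(n/\delta)$, this contains [COKE, Theorem 4.4]. Part (b) is the form treated in the original proof. Part (a) applies to the limits of any two runs that converge to optimal weights, whatever their initializations and line searches. The proof is in Appendix C.3.

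### 4.3. Large-scale Extension

The same matrix $\mathbf E$ gives the guarantee for the final embedding, [COKE, Theorem 3.3].

**Corollary 4.5.** *Suppose that Assumption 3.2 holds, $\|\mathbf E\|\le\varepsilon$, and $\alpha,\beta\in\Delta$ satisfy $\|\alpha-\beta\|_\infty\precsim\varepsilon$. Let $\mathbf U$ consist of $k$ leading left singular vectors of $\sum_p\beta_p^2\mathbf P_p$. Then $\|\mathbf U\mathbf U^\top-\mathbf H_\alpha\mathbf H_\alpha^\top\|_{\rm F}\precsim\varepsilon$.*

The proof is in Appendix C.4.

## 5. The Case of MKKM-MR

[COKE, Theorem 4.5] asserts that SVD-CK is also a core kernel for MKKM-MR whenever $s\ge c\log(n/\delta)/\varepsilon^2$ and $\mathbf M,\widetilde{\mathbf M}$ have full rank. In this section we disprove that statement and then repair it.

### 5.1. A Counterexample

Let $n$ be even and $x_i=i$. Take $m=k=2$, $\lambda=1$, and

$$
K_1(x,y)=1+\mathbb 1[x,y\text{ both odd}],\qquad
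K_2(x,y)=1+\mathbb 1[x,y\text{ both even}]+\mathbb 1[x=y].
$$

These kernels are PSD, take values in $[1,3]$, and do not depend on $n$.

**Proposition 5.1.** *In this example, the first two eigenvalue gaps of $\mathbf A_\gamma$ exceed $1/11$ for all $\gamma\in\Delta$. Let $s\to\infty$ and $s/n\to0$. Then, in probability, $\mathbf M$ and $\widetilde{\mathbf M}$ converge to the same positive definite matrix, while the MKKM-MR iterates on the full kernels and on SVD-CK satisfy*

$$
\alpha^{(T)}\to(5/6,\,1/6),\qquad \beta^{(T)}\to(1/2,\,1/2),
$$

*uniformly over $T\ge1$ and over initializations in $\Delta$.*

**Remark.** For $s=\lceil\sqrt n\rceil$, the asserted theorem would force the error to tend to $0$, but it tends to $1/3$. The step that fails is [COKE, Eq. (36)], where $|\operatorname{tr}\mathbf A_p-\operatorname{tr}\widetilde{\mathbf A}_p|$ is absorbed into $O(\varepsilon)$. Many small eigenvalues can together carry a constant share of the trace, and SVD-CK can lose that share.

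### 5.2. A Trace-corrected Core Kernel

The missing trace can be restored from the diagonal entries of the kernels. Define

$$
\widetilde{\mathbf A}^{\rm c}_p=\widetilde{\mathbf A}_p+\frac{\max\{\operatorname{tr}\mathbf A_p-\operatorname{tr}\widetilde{\mathbf A}_p,\,0\}}{s}\,\mathbf I_s . \tag{3}
$$

**Theorem 5.2.** *Suppose that Assumption 3.2 holds, $\lambda>0$, and $\mathbf M\succeq\mu\mathbf I$ with $\mu>0$. Let $s\ge c\log(e/\delta)/\varepsilon^2$ for a sufficiently large $c=c(m,b)$. With probability at least $1-\delta$, MKKM-MR runs with the same initialization satisfy:*

*(a) for SVD-CK, $\|\alpha^{(T)}-\beta^{(T)}\|_\infty\precsim\varepsilon+\max_p|\operatorname{tr}\mathbf A_p-\operatorname{tr}\widetilde{\mathbf A}_p|$;*

*(b) for the corrected matrices (3), $\|\alpha^{(T)}-\beta^{(T)}\|_\infty\precsim\varepsilon$.*

*The constants also depend on $T,\lambda,\mu$.*

Theorem 5.2 and Proposition 5.1 are proved in Appendices C.5 and C.6.

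## 6. Conclusion

The core kernel theorem for SMKKM and SMKKM-KWR follows from one covariance estimate and the restriction of eigenvectors to the anchors. The argument is finite-dimensional, and the number of anchors it requires is independent of $n$. For MKKM-MR, the uncorrected construction can have constant error, and a diagonal shift restores the guarantee.

## References

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.

Bhattacharjee, R., Dexter, G., Drineas, P., Musco, C., and Ray, A. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647, 2021.

Bhattacharjee, R., Musco, C., and Rutkowski, D. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

Bonnans, J. F. and Shapiro, A. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

Frieze, A., Kannan, R., and Vempala, S. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51, 2004.

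Huang, H.-C., Chuang, Y.-Y., and Chen, C.-S. Multiple kernel fuzzy clustering. *IEEE Transactions on Fuzzy Systems*, 20, 2012.

Li, M., et al. Simple multiple kernel k-means with kernel weight regularization. *Information Fusion*, 2023.

Liang, W., Liu, X., Liu, Y., Ma, C., Zhao, Y., Liu, Z., and Zhu, E. Consistency of multiple kernel clustering. *ICML*, PMLR 202:20650–20676, 2023.

Liang, W., et al. On the consistency and large-scale extension of multiple kernel clustering. *IEEE TPAMI*, 2024.

[COKE] Liang, W., Liu, X., Liang, K., Liu, J., and Zhu, E. COKE: Core kernel for more efficient approximation of kernel weights in multiple kernel clustering. *ICML*, PMLR 267:37257–37280, 2025.

Liu, X. SimpleMKKM: Simple multiple kernel k-means. *IEEE TPAMI*, 2022. Earlier version: arXiv:2005.04975.

Liu, X., Dou, Y., Yin, J., Wang, L., and Zhu, E. Multiple kernel k-means clustering with matrix-induced regularization. *AAAI*, 2016.

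Menand, N. and Waingarten, E. Locally approximating the top eigenvector of bounded entry matrices. arXiv:2607.08556, 2026.

Powers, R. T. and Størmer, E. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

Rosasco, L., Belkin, M., and De Vito, E. On learning with integral operators. *JMLR*, 11, 2010.

Swartworth, W. and Woodruff, D. P. Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227, 2024.

von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Annals of Statistics*, 36, 2008.

Williams, C. K. I. and Seeger, M. Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems 13*, 2001.

Yu, Y., Wang, T., and Samworth, R. J. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102, 2015.

## A. Weight Updates of SMKKM, SMKKM-KWR, and MKKM-MR

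**1. SMKKM and SMKKM-KWR.** The function $f$ in (1) is a maximum of convex quadratics, so it is convex. If $\lambda_k(\mathbf A_\gamma)>\lambda_{k+1}(\mathbf A_\gamma)$, the maximizing projector $\mathbf H\mathbf H^\top$ is unique. By Danskin's theorem, $f$ is then differentiable at $\gamma$, with the gradient on which the algorithms are based (Liu, 2022):

$$
\partial_pf(\gamma)=2\gamma_p\big(g_p(\gamma)+\lambda\big). \tag{4}
$$

A reduced gradient step with pivot $u$ and step size $\eta\ge0$ is

$$
\gamma\leftarrow\gamma-\eta\,\mathbf L_u\nabla f(\gamma),\qquad
\mathbf L_u=\frac1{m-1}\sum_{p\ne u}(\mathbf e_p-\mathbf e_u)(\mathbf e_p-\mathbf e_u)^\top .
$$

Here $\nabla f$ is computed from (4), $\eta$ is chosen to keep the iterate in $\Delta$, and $\|\mathbf L_u\|\le2$. This is the update analyzed in [COKE, Eqs. (30)–(32)]. The algorithm also has a rule that freezes coordinate $p$ when $\gamma_p=0$ and $\partial_pf>\partial_uf$. That rule never applies, because $\gamma_p=0$ gives $\partial_pf=0\le\partial_uf$.

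**2. MKKM-MR.** One round of alternating minimization replaces $\gamma$ by a minimizer of $\mathbf v^\top\mathbf Q(\gamma)\mathbf v$ over $\mathbf v\in\Delta$, where

$$
\mathbf Q(\gamma)=\lambda\mathbf M+\mathbf D(\gamma),\qquad
\mathbf D(\gamma)=\operatorname{diag}\big(\operatorname{tr}\mathbf A_p-g_p(\gamma)\big)_{p=1}^m\succeq0 .
$$

The closed form $\mathbf Q^{-1}\mathbf 1/(\mathbf 1^\top\mathbf Q^{-1}\mathbf 1)$ used in [COKE] equals this minimizer whenever it lies in $\Delta$.

## B. Preliminaries of Proofs

Apart from the gradient formula (4), the proof of Theorem 4.4 uses two textbook inequalities.

**Weyl's inequality.** Symmetric matrices of the same size satisfy $|\lambda_j(\mathbf N)-\lambda_j(\mathbf N')|\le\|\mathbf N-\mathbf N'\|$ for all $j$.

**Azuma's inequality** (Azuma, 1967). If $Z_0,\dots,Z_s$ is a real martingale with $|Z_j-Z_{j-1}|\le a$, then $\Pr[Z_s-Z_0>t]\le\exp(-t^2/(2sa^2))$ for $t>0$.

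The next result is used only for Corollary 4.5.

**Davis–Kahan inequality** (Yu et al., 2015, Theorem 2). Let $\boldsymbol\Pi,\boldsymbol\Pi'$ project onto $k$ leading eigenvectors of symmetric matrices $\mathbf N,\mathbf N'$. If $\lambda_k(\mathbf N)>\lambda_{k+1}(\mathbf N)$, then

$$
\|\boldsymbol\Pi-\boldsymbol\Pi'\|_{\rm F}\le\frac{\sqrt{8k}\,\|\mathbf N-\mathbf N'\|}{\lambda_k(\mathbf N)-\lambda_{k+1}(\mathbf N)} .
$$

## C. Proofs of Theoretical Results

Sections C.1–C.3 form the complete proof of the main theorem.

### C.1. Proof of Lemma 4.1

Let $\xi_1,\dots,\xi_n$ be vectors of norm at most $r$ in a Euclidean space, with mean $\bar\xi$. Put $\zeta_j=\xi_{i_j}-\bar\xi$ and $Z=\|\frac1s\sum_j\zeta_j\|$. We have $\mathbb E\|\zeta_j\|^2\le r^2$. For $j\ne j'$, the expectation $\mathbb E\langle\zeta_j,\zeta_{j'}\rangle$ is $0$ with replacement and $-\mathbb E\|\zeta_1\|^2/(n-1)$ without. Hence $\mathbb EZ\le r/\sqrt s$.

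Replacing one sampled index changes $Z$ by at most $2r/s$, so the martingale $\mathbb E[Z\mid i_1,\dots,i_j]$ has increments at most $2r/s$. (Without replacement, couple the continuations of two possible values of $i_j$ by transposing those values. The two sampled sets then differ in at most one element.) By Azuma's inequality, with probability at least $1-\delta$,

$$
Z\le\frac{r}{\sqrt s}\Big(1+\sqrt{8\log(1/\delta)}\Big)\le3r\sqrt{\frac{\log(e/\delta)}s}.
$$

Take $\xi_i=n(\mathbf X\mathbf e_i)(\mathbf X\mathbf e_i)^\top$ with the Frobenius norm. Then $Z=\|\mathbf E\|_{\rm F}$ and $\|\xi_i\|_{\rm F}=\sum_pK_p(x_i,x_i)\le mb$. ∎

### C.2. Proof of Lemma 4.2 and Lemma 4.3

*Proof of Lemma 4.2.* By (2), $\widetilde{\mathbf A}_p^2-\mathbf W_p^2=-\mathbf Y_p^\top\mathbf E_{pp}\mathbf Y_p$. Let $\mathbf v$ be a unit eigenvector of $\widetilde{\mathbf A}_p-\mathbf W_p$ with eigenvalue $\theta\ne0$, and put $a=\mathbf v^\top(\widetilde{\mathbf A}_p+\mathbf W_p)\mathbf v$. Both matrices are PSD, so $a\ge|\theta|>0$ and $a\ge\|\mathbf Y_p\mathbf v\|^2$. Now

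$$
\theta a=\big\langle(\widetilde{\mathbf A}_p-\mathbf W_p)\mathbf v,\,(\widetilde{\mathbf A}_p+\mathbf W_p)\mathbf v\big\rangle
=\mathbf v^\top(\widetilde{\mathbf A}_p^2-\mathbf W_p^2)\mathbf v
=-(\mathbf Y_p\mathbf v)^\top\mathbf E_{pp}(\mathbf Y_p\mathbf v).
$$

Thus $|\theta|a\le\|\mathbf E\|a$, and $|\theta|\le\|\mathbf E\|$. ∎

*Proof of Lemma 4.3.* Put $\rho=\varepsilon+\|\alpha-\beta\|_\infty$. Both alignments are $O(1)$, so we may assume that $\rho$ is below a small constant. With $\boldsymbol\Gamma=\operatorname{diag}(\alpha_1\mathbf I_n,\dots,\alpha_m\mathbf I_n)$, we have

$$
\mathbf A_\alpha=\mathbf X^\top\boldsymbol\Gamma^2\mathbf X,\qquad
\mathbf W_\alpha:=\sum_p\alpha_p^2\mathbf W_p=\mathbf Y^\top\boldsymbol\Gamma^2\mathbf Y,\qquad
\widetilde{\mathbf A}_\beta=\mathbf W_\alpha+O(\rho).
$$

The nonzero eigenvalues of $\mathbf A_\alpha$ and $\mathbf W_\alpha$ are those of $\boldsymbol\Gamma\mathbf X\mathbf X^\top\boldsymbol\Gamma$ and $\boldsymbol\Gamma\mathbf Y\mathbf Y^\top\boldsymbol\Gamma$. These two matrices differ by $\boldsymbol\Gamma\mathbf E\boldsymbol\Gamma$, so Weyl's inequality gives

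$$
\lambda_j(\widetilde{\mathbf A}_\beta)=\lambda_j(\mathbf A_\alpha)+O(\rho)\quad\text{for all }j. \tag{5}
$$

Write $\mathbf H=\mathbf H_\alpha$ and $\mathbf A_\alpha\mathbf H=\mathbf H\boldsymbol\Lambda$, where $\boldsymbol\Lambda\succeq\kappa\mathbf I$ is diagonal. Let $\mathbf G=\mathbf S^\top\mathbf H$ be the restriction to the anchors. The matrix $\mathbf V=\boldsymbol\Gamma^2\mathbf X\mathbf H\boldsymbol\Lambda^{-1}$ is $O(1)$ and satisfies $\mathbf H=\mathbf X^\top\mathbf V$, hence $\mathbf G=\mathbf Y^\top\mathbf V$. Substituting $\mathbf Y\mathbf Y^\top=\mathbf X\mathbf X^\top+\mathbf E$ gives

$$
\mathbf G^\top\mathbf G=\mathbf I+\mathbf V^\top\mathbf E\mathbf V,\qquad
\mathbf Y\mathbf G=\mathbf X\mathbf H+\mathbf E\mathbf V,\qquad
\mathbf W_\alpha\mathbf G=\mathbf G\boldsymbol\Lambda+\mathbf Y^\top\boldsymbol\Gamma^2\mathbf E\mathbf V . \tag{6}
$$

The third identity is the second multiplied by $\mathbf Y^\top\boldsymbol\Gamma^2$. All three error terms are $O(\varepsilon)$, and in particular $\mathbf G=O(1)$.

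Let $\widetilde{\mathbf H}=\widetilde{\mathbf H}_\beta$. By the third identity, the symmetric matrix $\widetilde{\mathbf A}_\beta-\Lambda_{jj}\mathbf I$ maps the $j$-th column of $\mathbf G$ to a vector of size $O(\rho)$. The orthogonal complement of the range of $\widetilde{\mathbf H}$ is invariant under this matrix. By (5) and Assumption 3.2, its eigenvalues there are at most $-\kappa/2$. So the component of each column of $\mathbf G$ in that complement is $O(\rho)$, that is,

$$
\mathbf G=\widetilde{\mathbf H}\mathbf R+O(\rho),\qquad \mathbf R=\widetilde{\mathbf H}^\top\mathbf G\in\mathbb R^{k\times k}.
$$

The first identity in (6) now gives $\mathbf R^\top\mathbf R=\mathbf I+O(\rho)$. Since $\mathbf R$ is square, also $\mathbf R\mathbf R^\top=\mathbf I+O(\rho)$. Taking traces of $k\times k$ matrices, and then using the second identity in (6), we obtain

$$
\begin{aligned}
\tilde g_p(\beta)&=\operatorname{tr}(\mathbf R^\top\widetilde{\mathbf H}^\top\widetilde{\mathbf A}_p\widetilde{\mathbf H}\mathbf R)+O(\rho)
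=\operatorname{tr}(\mathbf G^\top\mathbf W_p\mathbf G)+O(\rho)\\
&=\|\mathbf Y_p\mathbf G\|_{\rm F}^2+O(\rho)
=\|\mathbf X_p\mathbf H\|_{\rm F}^2+O(\rho)=g_p(\alpha)+O(\rho).\qquad∎
\end{aligned}
$$

### C.3. Proof of Theorem 4.4

Work on the event of Lemma 4.1. By Lemma 4.2, Lemma 4.3 applies to SVD-CK.

**(a) Optimal weights.** The simplex is bounded, so we may assume that $\varepsilon$ is below a small constant. By (5) with equal weights, every $\widetilde{\mathbf A}_\gamma$ then has a positive $k$-th gap. Thus $\tilde f$ is differentiable on $\Delta$, and (4) and Lemma 4.3 give $\|\nabla f-\nabla\tilde f\|\precsim\varepsilon$ there. The terms in $\lambda$ cancel in this difference.

Put $w_p=g_p(\alpha)+\lambda$. The optimality condition $\langle\nabla f(\alpha),\mathbf e_p-\alpha\rangle\ge0$ yields

$$
w_p\ge w_p\alpha_p\ge\sum_qw_q\alpha_q^2=f(\alpha)\ge\kappa .
$$

Using $\mathbf H_\alpha$ as a candidate in the maximum that defines $f(\beta)$, we get

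$$
f(\beta)\ge\sum_pw_p\beta_p^2=f(\alpha)+\langle\nabla f(\alpha),\beta-\alpha\rangle+\sum_pw_p(\beta_p-\alpha_p)^2\ge f(\alpha)+\kappa\|\beta-\alpha\|^2 .
$$

Convexity of $f$ and the optimality condition $\langle\nabla\tilde f(\beta),\beta-\alpha\rangle\le0$ now give

$$
\kappa\|\beta-\alpha\|^2\le\langle\nabla f(\beta),\beta-\alpha\rangle\le\langle\nabla f(\beta)-\nabla\tilde f(\beta),\beta-\alpha\rangle\precsim\varepsilon\|\beta-\alpha\| .
$$

**(b) Iterates.** Let $d_t=\|\alpha^{(t)}-\beta^{(t)}\|$. By (4) and Lemma 4.3, the gradients used at step $t$ differ by $O((1+\lambda)(d_t+\varepsilon))$. Hence $d_{t+1}\le C(d_t+\varepsilon)$, where $C$ also depends on $\lambda$ and $\bar\eta$. Since $d_0=0$, we have $d_T\le(C+\dots+C^T)\varepsilon$. ∎

### C.4. Proof of Corollary 4.5

Define $\boldsymbol\Gamma$ as in Section C.2, with $\beta$ in place of $\alpha$. Then $\frac1{\sqrt{ns}}\sum_p\beta_p^2\mathbf P_p=\mathbf A_\beta\mathbf S=\mathbf X^\top\boldsymbol\Gamma^2\mathbf Y$. So $\mathbf U$ consists of leading eigenvectors of

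$$
\mathbf A_\beta\mathbf S\mathbf S^\top\mathbf A_\beta=\mathbf A_\beta^2+\mathbf X^\top\boldsymbol\Gamma^2\mathbf E\boldsymbol\Gamma^2\mathbf X=\mathbf A_\alpha^2+O(\varepsilon).
$$

The $k$-th gap of $\mathbf A_\alpha^2$ is at least $\kappa^2$, and the Davis–Kahan inequality finishes the proof. ∎

### C.5. Proof of Theorem 5.2

Apply the concentration bound of Section C.1 twice, with failure probability $\delta/2$ each time. Use it once as in Lemma 4.1 and once with $\xi_i=(K_p(x_i,x_i))_{p=1}^m$. With probability at least $1-\delta$,

$$
\|\mathbf E\|_{\rm F}\le\varepsilon\qquad\text{and}\qquad\max_p|\operatorname{tr}\mathbf W_p-\operatorname{tr}\mathbf A_p|\le\varepsilon .
$$

**(a)** First,

$$
\operatorname{tr}\widetilde{\mathbf A}_p=\|\mathbf A_p\mathbf S\|_*\le\|\mathbf X_p\|_{\rm F}\|\mathbf Y_p\|_{\rm F}\le\tfrac12(\operatorname{tr}\mathbf A_p+\operatorname{tr}\mathbf W_p)\le b. \tag{7}
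$$

Therefore

$$
|\widetilde M_{pq}-\operatorname{tr}(\mathbf W_p\mathbf W_q)|\le\|\widetilde{\mathbf A}_p-\mathbf W_p\|\operatorname{tr}\widetilde{\mathbf A}_q+\|\widetilde{\mathbf A}_q-\mathbf W_q\|\operatorname{tr}\mathbf W_p\precsim\varepsilon .
$$

Moreover, $\operatorname{tr}(\mathbf W_p\mathbf W_q)=\|\mathbf X_p\mathbf X_q^\top+\mathbf E_{pq}\|_{\rm F}^2=M_{pq}+O(\varepsilon)$. Thus

$$
\widetilde{\mathbf M}=\mathbf M+O(\varepsilon). \tag{8}
$$

With $\tau=\max_p|\operatorname{tr}\mathbf A_p-\operatorname{tr}\widetilde{\mathbf A}_p|$, Lemma 4.3 gives

$$
\|\mathbf Q(\alpha)-\widetilde{\mathbf Q}(\beta)\|\precsim(1+\lambda)\varepsilon+\tau+\|\alpha-\beta\|.
$$

Next, let $\mathbf v,\mathbf v'$ minimize over $\Delta$ the quadratic forms of symmetric matrices $\mathbf Q\succeq\nu\mathbf I$ and $\mathbf Q'$, where $\nu>0$. The two optimality conditions give

$$
\nu\|\mathbf v'-\mathbf v\|^2\le\langle\mathbf Q(\mathbf v'-\mathbf v),\mathbf v'-\mathbf v\rangle\le\langle(\mathbf Q-\mathbf Q')\mathbf v',\mathbf v'-\mathbf v\rangle .
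$$

Since $\|\mathbf v'\|\le1$,

$$
\|\mathbf v'-\mathbf v\|\le\|\mathbf Q-\mathbf Q'\|/\nu . \tag{9}
$$

Taking $\nu=\lambda\mu$ shows that $d_t=\|\alpha^{(t)}-\beta^{(t)}\|$ satisfies $d_{t+1}\le C(d_t+\varepsilon+\tau)$, where $C$ also depends on $\lambda,\mu$. As $d_0=0$, part (a) follows.

**(b)** The argument for (a) used only that the small matrices are PSD, have trace at most $b$, and lie within $2\varepsilon$ of $\mathbf W_p$. The matrices (3) have these properties, since the shift is at most $b/s\le\varepsilon$ and $\operatorname{tr}\widetilde{\mathbf A}_p^{\rm c}=\max\{\operatorname{tr}\mathbf A_p,\operatorname{tr}\widetilde{\mathbf A}_p\}$. By (7), this trace lies between $\operatorname{tr}\mathbf A_p$ and $\operatorname{tr}\mathbf A_p+\varepsilon/2$. So the argument applies with $\tau\le\varepsilon/2$. ∎

### C.6. Proof of Proposition 5.1

**Full kernels.** Write $\mathbf A_1=\mathbf B_1$ and $\mathbf A_2=\mathbf B_2+\mathbf I/n$. Let $\mathcal U$ be the span of the indicator vectors of the odd and the even points. Both $\mathbf B_p$ vanish on $\mathcal U^\perp$. In the basis of normalized indicators of $\mathcal U$,

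$$
\mathbf B_1=\frac12\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
\mathbf B_2=\frac12\begin{pmatrix}1&1\\1&2\end{pmatrix}.
$$

Put $r=\gamma_1^2+\gamma_2^2\ge1/2$ and $d=\gamma_1^2-\gamma_2^2$, so that $|d|\le r$. The two nonzero eigenvalues of $\gamma_1^2\mathbf B_1+\gamma_2^2\mathbf B_2$ are $(3r\pm\sqrt{4r^2+d^2})/4$. The first two gaps of $\mathbf A_\gamma$ are therefore at least $1/2$ and $(3-\sqrt5)/8>1/11$, and its leading eigenspace is always $\mathcal U$. Uniformly in $\gamma$,

$$
g_p(\gamma)\to\frac32,\qquad
\mathbf M\to\mathbf M_\infty=\frac14\begin{pmatrix}7&6\\6&7\end{pmatrix},\qquad
\mathbf D(\gamma)=\operatorname{diag}\Big(0,\,1-\frac2n\Big).
$$

**Core kernels.** All limits below are in probability and uniform in $\gamma$. Lemma 4.1 gives $\|\mathbf E\|_{\rm F}\to0$. Hence $\tilde g_p(\gamma)\to3/2$ by Lemmas 4.2 and 4.3, and $\widetilde{\mathbf M}\to\mathbf M_\infty$ by (8).

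The fraction of odd anchors tends to $1/2$, so $\operatorname{tr}(\mathbf S^\top\mathbf B_p\mathbf S)\to3/2$. Also $\|\mathbf S/n\|_*\le\sqrt s\,\|\mathbf S\|_{\rm F}/n=\sqrt{s/n}$. Applying the estimate in (7) to $\mathbf B_p$ gives

$$
\tilde g_p(\gamma)\le\operatorname{tr}\widetilde{\mathbf A}_p\le\|\mathbf B_p\mathbf S\|_*+\|\mathbf S/n\|_*
\le\tfrac12\big(\operatorname{tr}\mathbf B_p+\operatorname{tr}(\mathbf S^\top\mathbf B_p\mathbf S)\big)+\sqrt{s/n}\to\frac32 .
$$

Thus $\widetilde{\mathbf D}(\gamma)\to0$.

**Weights.** We have shown that

$$
\mathbf Q(\gamma)\to\frac14\begin{pmatrix}7&6\\6&11\end{pmatrix},\qquad
\widetilde{\mathbf Q}(\gamma)\to\frac14\begin{pmatrix}7&6\\6&7\end{pmatrix}.
$$

These limits are positive definite, and their quadratic forms are minimized on $\Delta$ at $(5/6,1/6)$ and $(1/2,1/2)$. By (9), the result of every update converges to the corresponding point, uniformly in the preceding iterate. Both points are interior, so the conclusion also holds for the closed-form update of [COKE]. ∎
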